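# Optimal deterministic rates for split monotone variational inclusion and fixed point problems when only composite mappings are evaluated

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shrinking algorithm of Akutsah, Narain, Abass and Mebawondu uses each relatively nonexpansive mapping only through its product with a forward–backward operator. We determine how small a deterministic method can make the residuals of the separate factors with $N$ evaluations of these products. In infinite-dimensional Hilbert spaces the optimal worst-case residual is, up to absolute constants,
$$D\big(N^{-1/2}+\min\{1,L-1\}^{1/6}N^{-1/3}\big).$$
Here $D$ bounds the initial distance to the solution set, and $L\in[1,\infty]$ is a Lipschitz bound for the relatively nonexpansive mappings. The rate $N^{-1/3}$ is attained by a strongly convergent shrinking method that uses neither an operator norm nor a Lipschitz bound. A random output, or access to the factors, gives the rate $N^{-1/2}$.

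**Keywords:** Split monotone variational inclusion; relatively nonexpansive mapping; shrinking projection method; lower complexity bound.

**MSC:** 47H05, 47H09, 47J25, 68Q17.

## 1. Introduction

Let $F$ be a maximal monotone operator and $f$ an inverse strongly monotone (ism) mapping on a real Hilbert space. The monotone variational inclusion problem asks for a zero of $F+f$. These zeros are the fixed points of the forward–backward operator $(I+\lambda F)^{-1}(I-\lambda f)$.

Extending the split feasibility problem of Censor and Elfving [6], Moudafi [12] linked two such inclusions by a bounded linear operator $A:H_1\to H_2$. Recently, Akutsah et al. [1] added two relatively nonexpansive mappings $T,S$ and sought a point of
$$\Gamma=\{x\in \operatorname{Fix}(T)\cap(F+f)^{-1}(0):\ Ax\in \operatorname{Fix}(S)\cap(G+g)^{-1}(0)\}.\tag{1.1}$$
Put
$$U_1=(I+\lambda F)^{-1}(I-\lambda f),\quad U_2=(I+\mu G)^{-1}(I-\mu g),\quad W_1=TU_1,\quad W_2=SU_2 .$$
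In Hilbert spaces their algorithm reads
$$\begin{cases}w_n=x_n-\gamma_nA^*(I-W_2)Ax_n,\\ u_n=(1-\beta_n)w_n+\beta_nW_1w_n,\\ C_{n+1}=\{v\in C_n:\|v-u_n\|\le\|v-x_n\|\},\\ x_{n+1}=P_{C_{n+1}}x_1.\end{cases}\tag{1.2}$$
It combines the shrinking projections of Takahashi, Takeuchi and Kubota [17] with a step size of the type introduced by López et al. [11], which does not involve $\|A\|$. Theorem 3.3 of [1] asserts that $x_n\to P_\Gamma x_1$, without a rate.

**Remark 1.1.** That theorem is stated for Banach spaces satisfying $\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+2k^2\|y\|^2$ with $k\le1/\sqrt2$. Adding this inequality for $y$ and $-y$ gives one half of the parallelogram law, and substituting $(x+y,x-y)$ for $(x,y)$ gives the other. Hilbert spaces are therefore exactly its setting.

**Remark 1.2.** Algorithm (1.2) sees only the products $W_1,W_2$. This is justified by the identity $\operatorname{Fix}(TU_1)=\operatorname{Fix}(T)\cap\operatorname{Fix}(U_1)$, valid when the intersection is nonempty (see [1, Lemma 3.2]; the idea goes back to Bruck and Reich [3]). However, the inclusion residual $\|x-U_1x\|$ is then not observed.

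Quantitative forms of the identity are due to Cegielski and Zalas [5] and Kohlenbach [9]. Estimates of this kind lose a square root: a residual $\varepsilon^2$ for the product gives residuals of order $\varepsilon$ for the factors.

For nonexpansive products, Halpern's iteration gives a product residual $O(1/N)$ [15, 10], which is optimal [14]. The factors then have residuals $O(N^{-1/2})$. For relatively nonexpansive mappings, the usual product residual $O(N^{-1/2})$ yields only $O(N^{-1/4})$. Diakonikolas [7] studies Lipschitz constants above one, but for the residual of the evaluated mapping itself. We know of no earlier work that determines the optimal rate for the factors.

**Question.** How accurately can (1.2), or any deterministic method using the same information, solve the separate problems in (1.1)?

We answer this question as follows.

1. A modification of (1.2) converges strongly to $P_\Gamma x_1$ and selects a point with residual $O(N^{-1/3})$, without using $\|A\|$ (Theorem 3.3).
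2. If $H_1$ is infinite-dimensional, no deterministic method that evaluates only $W_1,W_2$ has a better worst-case order. This holds for the inclusion residual alone, and even for $L$-Lipschitz $T$ with any fixed $L>1$ (Theorem 3.8).
3. In the same setting we find the exact dependence on $L$, uniformly in $N$ (Corollary 3.9).
4. Both restrictions in item 2 are necessary. A random output, or access to $U_1,U_2$, gives $O(N^{-1/2})$ (Corollary 3.10).

The lower bound uses the resisting oracles of Nemirovsky and Yudin [13], in the zero-chain form of Carmon et al. [4]. The new ingredient is that the factorization $W_1=TU_1$ is constructed after the method has chosen its output. A gap between deterministic and randomized methods is also known in nonsmooth nonconvex optimization [8].

## 2. Preliminaries

Throughout, $H,H_1,H_2$ are real Hilbert spaces and $a=\|A\|>0$. The letters $c,C$ without subscripts denote positive absolute constants, which may change from line to line.

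A mapping $B$ defined on a subset of $H$ is *firmly nonexpansive* if $\|Bx-By\|^2\le\langle Bx-By,x-y\rangle$. In that case so is $I-B$. The firmly nonexpansive mappings defined on all of $H$ are exactly the resolvents of maximal monotone operators. A mapping $f$ is *$\lambda$-ism* if $\lambda f$ is firmly nonexpansive.

A mapping $T:H\to H$ is *relatively nonexpansive* if

- $\operatorname{Fix}(T)\ne\emptyset$;
- $\|Tx-p\|\le\|x-p\|$ for all $x\in H$ and $p\in\operatorname{Fix}(T)$;
- $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

**Definition 2.1.** An *instance* consists of maximal monotone operators $F,G$, a $\lambda$-ism mapping $f$, a $\mu$-ism mapping $g$ and relatively nonexpansive mappings $T,S$, with $\Gamma\neq\emptyset$. It belongs to the class $\mathcal P(L,D)$ if $\operatorname{dist}(x_1,\Gamma)\le D$ and $T,S$ are $L$-Lipschitz. For $L=\infty$ no continuity is required.

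The set $\Gamma$ is closed and convex. Each $U_i$ is a product of two firmly nonexpansive mappings, so
$$\|U_ix-U_iy\|^2\le\|x-y\|^2-\tfrac12\|(I-U_i)x-(I-U_i)y\|^2.\tag{2.1}$$
In particular, $I-U_i$ is $\sqrt2$-Lipschitz.

**Definition 2.2.** Put $d_1(x)=x-W_1x$ and $d_2(x)=Ax-W_2Ax$. The *residual* at $x$ is $R(x)=\|\mathbf R(x)\|$, where
$$\mathbf R(x)=\Big(d_1(x),\ \frac{x-U_1x}{\sqrt2},\ \frac{d_2(x)}a,\ \frac{Ax-U_2Ax}{a\sqrt2}\Big)\in H_1^2\oplus H_2^2 .$$
Thus $R^2=R_1^2+a^{-2}R_2^2$, with
$$R_1(x)^2=\|d_1(x)\|^2+\tfrac12\|x-U_1x\|^2,\qquad R_2(x)^2=\|d_2(x)\|^2+\tfrac12\|Ax-U_2Ax\|^2 .$$

Up to absolute factors, $R_1(x)$ equals $\|x-U_1x\|+\|U_1x-T(U_1x)\|$, the sum of the residuals of the two factors. The same applies to $R_2$.

**Definition 2.3.** A *call* submits a pair $(y,y')\in H_1\times H_2$ and receives $(W_1y,W_2y')$. A *deterministic composite method with budget $N$* makes at most $N$ calls and outputs a point of $H_1$. The submitted points and the output are arbitrary functions of the earlier answers and of $A,x_1,\lambda,\mu,N,L,D$.

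**Lemma 2.4** ([2]). *A firmly nonexpansive mapping from a nonempty subset of $H$ into $H$ has a firmly nonexpansive extension to $H$ whose range lies in the closed convex hull of the original range.*

**Lemma 2.5** ([10]). *Let $Q:H\to H$ be nonexpansive with a fixed point $y^*$, and let $y_{j+1}=\frac1{j+2}y_0+\frac{j+1}{j+2}Qy_j$. Then $\|y_j-Qy_j\|\le2\|y_0-y^*\|/(j+1)$.*

## 3. Main result

**Lemma 3.1.** *For $x\in H_1$ and $p\in\Gamma$,*
$$2\langle d_1(x),x-p\rangle\ge R_1(x)^2,\qquad 2\langle A^*d_2(x),x-p\rangle\ge R_2(x)^2,\qquad R(x)\le3\|x-p\|.$$

**Proof.** We have $2\langle d_1(x),x-p\rangle=\|d_1(x)\|^2+\|x-p\|^2-\|W_1x-p\|^2$ and $\|W_1x-p\|\le\|U_1x-p\|$. So (2.1) gives the first inequality. The second is proved in the same way in $H_2$. By Cauchy–Schwarz they imply $R_1(x)\le2\|x-p\|$ and $R_2(x)\le2a\|x-p\|$, which give the third. $\square$

Let $\Phi:H_1\to H_1$ satisfy $\|\Phi x-p\|\le\|x-p\|$ for all $x\in H_1$ and $p\in\Gamma$. Our modification of (1.2) takes several steps before each cut, and cuts at the farthest point reached. With $C_1=H_1$ and $k_n=\lceil\sqrt n\,\rceil$, it reads
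$$\begin{cases}z_{n,0}=x_n,\quad z_{n,j+1}=\Phi z_{n,j}\quad(0\le j<k_n),\\ u_n=\text{a point among }z_{n,0},\dots,z_{n,k_n}\text{ farthest from }x_n,\\ C_{n+1}=\{v\in C_n:\|v-u_n\|\le\|v-x_n\|\},\\ x_{n+1}=P_{C_{n+1}}x_1 .\end{cases}\tag{3.1}$$
Write $r_n=\|u_n-x_n\|$, and let $n(M)$ minimize $r_n$ over $M/2<n\le M$. The first $M$ iterations evaluate $\Phi$ at most $2M^{3/2}$ times.

**Lemma 3.2.** *Let $p=P_\Gamma x_1$ and $\|x_1-p\|\le D$.*

(i) *The sequence $\{x_n\}$ is well defined and converges strongly. Moreover $\|x_n-x_1\|\le\|p-x_1\|$ and $\sum r_n^2\le4D^2$.*

(ii) *For every $n$ there is $j<k_n$ with $\|z_{n,j}-p\|^2-\|z_{n,j+1}-p\|^2\le2Dr_n/k_n$.*

(iii) *For $n=n(M)$, both $r_n^2$ and $2Dr_n/k_n$ are at most $8D^2/M$.*

**Proof.** The sets $C_n$ are closed, convex and decreasing, and they contain $\Gamma$. For $v\in C_n$,
$$\|v-x_n\|^2\le\|v-x_1\|^2-\|x_n-x_1\|^2 .$$
Taking $v=p$ bounds both $\|x_n-x_1\|$ and $\|x_n-p\|$ by $\|p-x_1\|$. Taking $v=x_l$ with $l>n$ shows that $\{x_n\}$ is Cauchy and that $\sum\|x_{n+1}-x_n\|^2\le D^2$. Since $x_{n+1}\in C_{n+1}$, we have $r_n\le2\|x_{n+1}-x_n\|$. This proves (i).

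The $k_n$ differences in (ii) add up to $\|x_n-p\|^2-\|z_{n,k_n}-p\|^2\le2Dr_n$, which proves (ii). Part (iii) follows from (i) and $k_n\ge\sqrt{M/2}$. $\square$

**Theorem 3.3.** *For an instance in $\mathcal P(\infty,D)$, run (3.1) with*
$$\Phi x=x-\tfrac14\big(d_1(x)+\gamma(x)A^*d_2(x)\big),\qquad \gamma(x)=\frac{\|d_2(x)\|^2}{\|A^*d_2(x)\|^2},\tag{3.2}$$
*where $\gamma(x)=0$ if the denominator vanishes. Let $\hat x_n$ minimize $\|d_1\|^2+\gamma\|d_2\|^2$ among the points $z_{n,j}$, $j<k_n$. Then $x_n$ and $\hat x_n$ converge strongly to $P_\Gamma x_1$, and*
$$R(\hat x_{n(M)})\le18D/\sqrt M .$$
*In particular, $N\geq2$ calls give a residual of at most $CDN^{-1/3}$.*

**Proof.** *Step 1: the decrease in one step.* If $A^*d_2(x)=0$, then $R_2(x)=0$ by Lemma 3.1. Otherwise $\gamma(x)\ge a^{-2}$. In both cases $R^2\le R_1^2+\gamma R_2^2$. For $p\in\Gamma$, Lemma 3.1 gives
$$\begin{aligned}\|\Phi x-p\|^2&\le\|x-p\|^2-\tfrac14(R_1^2+\gamma R_2^2)+\tfrac18(\|d_1\|^2+\gamma\|d_2\|^2)\\&\le\|x-p\|^2-\tfrac18(R_1^2+\gamma R_2^2).\end{aligned}\tag{3.3}$$
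Hence Lemma 3.2 applies.

*Step 2: the residual.* By Lemma 3.2(ii), some $z=z_{n,j}$ satisfies $(R_1^2+\gamma R_2^2)(z)\le16Dr_n/k_n$. By the choice of $\hat x_n$, the first and third components of $\mathbf R(\hat x_n)$ have total squared norm at most $16Dr_n/k_n$. The pair formed by the other two components is $\sqrt2$-Lipschitz, and $\|\hat x_n-z\|\le2r_n$. Therefore
$$R(\hat x_n)^2\le48Dr_n/k_n+16r_n^2 .$$
For $n=n(M)$ this is at most $320D^2/M$.

*Step 3: the limit.* Let $x_n\to\bar x$. Since $r_n\to0$, we have $\hat x_n\to\bar x$ and $R(\hat x_n)\to0$. Thus $U_1\bar x=\bar x$, $U_1\hat x_n\to\bar x$ and $U_1\hat x_n-TU_1\hat x_n\to0$, so $T\bar x=\bar x$. The same argument in $H_2$ gives $\bar x\in\Gamma$. By Lemma 3.2(i), $\bar x=P_\Gamma x_1$. $\square$

From now on, write
$$\Theta_N(L)=N^{-1/2}+\min\{1,L-1\}^{1/6}N^{-1/3}.$$
The next method uses $L$ and $\|A\|$. Its inner step is an extragradient step with relative error, as in Solodov and Svaiter [16].

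**Theorem 3.4.** *For $N\ge1$ and $L\in[1,\infty]$, some deterministic composite method with budget $N$ has residual at most $CD\,\Theta_N(L)$ on $\mathcal P(L,D)$.*

**Proof.** For $N<32$, output $x_1$ and use Lemma 3.1. For $L>\sqrt2$, use Theorem 3.3. In the remaining case put
$$K=\big\lfloor\min\{N/32,\ 1/(L^2-1)\}\big\rfloor\ge1,\qquad V=\tfrac12(d_1+a^{-2}A^*d_2),$$
with $1/0=\infty$.

*Step 1: a two-point estimate.* Since $L^2\le1+1/K$, (2.1) gives
$$\|W_ix-W_iy\|^2\le(1+\tfrac1K)\|x-y\|^2-\tfrac12\|(I-U_i)x-(I-U_i)y\|^2 .$$
Expanding as in Lemma 3.1, we obtain
$$2\|Vx-Vy\|^2\le\|\mathbf R(x)-\mathbf R(y)\|^2\le4\langle Vx-Vy,x-y\rangle+\tfrac2K\|x-y\|^2.\tag{3.4}$$
Consequently $I-V$ is $(1+\frac1{2K})$-Lipschitz.

*Step 2: the mapping $\Phi$.* Given $x$, let $Qy=(x+K(y-Vy))/(K+1)$. This is a contraction with constant $(K+\frac12)/(K+1)$. Denote its fixed point by $y^*$. Let $y=y(x)$ be the result of $8K+7$ steps of the iteration in Lemma 2.5, started at $x$, and put
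$$e=(K+1)(y-Qy)=y-x+KVy .$$
Then $\|y-y^*\|\le2\|e\|$ and $\|e\|\le\frac14\|x-y^*\|$. Hence $\|e\|\le\frac12\|x-y\|$.

Define $\Phi x=x-KVy$. This costs at most $16K$ calls, and $\|x-y\|\le2\|x-\Phi x\|$. For $p\in\Gamma$, Lemma 3.1 gives
$$\|\Phi x-p\|^2=\|x-p\|^2-2K\langle Vy,y-p\rangle+\|e\|^2-\|x-y\|^2\le\|x-p\|^2-\tfrac K2R(y)^2 .$$

*Step 3: the output.* Run $M=\lfloor(N/(32K))^{2/3}\rfloor$ iterations of (3.1), which is within the budget. Put $n=n(M)$ and $y_j=y(z_{n,j})$ for $j<k_n$. Then $K\|Vy_j\|\le2r_n$ and $\|y_j-x_n\|\le5r_n$. By (3.4),
$$\|\mathbf R(y_0)-\mathbf R(y_j)\|^2\le360r_n^2/K .$$
By Lemma 3.2, $r_n^2\le 8D^2/M$, and some $j$ has $R(y_j)^2\le16D^2/(KM)$. The output $y_0$ therefore satisfies
$$R(y_0)\le58D(KM)^{-1/2}\le CDK^{-1/6}N^{-1/3}\le CD\,\Theta_N(L).\qquad\square$$

The lower bound needs three lemmas. Here $n$ denotes a dimension. Fix an integer $m\ge2$ and set
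$$n=m^3,\qquad\delta=n^{-1/2},\qquad\varepsilon=1/m=\delta\sqrt m,$$
$$Y_t=\{z\in\mathbb R^n:\ z_i\ge\delta\text{ for }i<t,\ z_i=0\text{ for }i\ge t\}\qquad(1\le t\le n).$$
We identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}\subset\mathbb R^{n+1}$. The first lemma provides a mapping that reveals one coordinate at a time and is large away from the sets $Y_t$.

**Lemma 3.5.** *There is a $15$-Lipschitz mapping $\psi:\mathbb R^n\to\mathbb R^n$ such that:*

(i) *$0\le\psi_i(z)\le(\delta-z_i)_+$ for all $i$;*

(ii) *if $z_t\le0$ and $z_i=0$ for all $i>t$, then $\psi_i(z)=0$ for all $i>t$;*

(iii) *if $z_n=0$, there is $\tau$ with $\psi_\tau(z)\ge\delta/2$ and $\operatorname{dist}(z,Y_\tau)\le4\|\psi(z)\|$.*

**Proof.** Put $z_0=\delta$, $\ell_0=0$ and
$$\alpha_i=(\delta-z_i)_+,\quad\ell_i=\|(\alpha_1,\dots,\alpha_i)\|,\quad v_i=\|(z_i,\dots,z_n)\|,\quad\omega_i=\min\{1,(3-\ell_i/v_i)_+\},$$
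with $\omega_i=0$ if $v_i=0$. Define
$$\psi_i(z)=\max\big\{\omega_i\alpha_i,\ \min\{\alpha_i,(z_{i-1})_+\}\big\}.$$
Properties (i) and (ii) are immediate.

Since $\ell_i+v_i\ge\delta$, each $\omega_i$ is locally Lipschitz. Along a segment traversed at unit speed, almost everywhere, $\dot\omega_i=0$ if $\ell_i>3v_i$ and $|\dot\omega_i|\le4/v_i$ otherwise. If $j$ is the largest index with $\ell_j\le3v_j$, then
$$\sum_i\alpha_i^2\dot\omega_i^2\le16\ell_j^2/v_j^2\le144 .$$
If there is no such index, the sum is zero. So $(\omega_i\alpha_i)_i$ is $13$-Lipschitz. The vector of minima is $\sqrt2$-Lipschitz, and hence $\psi$ is $15$-Lipschitz.

For (iii), note that $\operatorname{dist}(z,Y_t)^2=\ell_{t-1}^2+v_t^2$. Its increment from $t$ to $t+1$ is $\alpha_t^2-z_t^2$, which has the sign of $\delta/2-z_t$. Since $z_0=\delta$ and $z_n=0$, a minimizing index $\tau$ satisfies $z_{\tau-1}\ge\delta/2\ge z_\tau$. Thus $\psi_\tau\ge\delta/2$.

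Let $t$ be the first index with $\ell_t>2v_t$; it exists because $v_n=0$. For $i<t$ we have $\omega_i=1$, so $\ell_{t-1}\le\|\psi\|$. Also $2v_t<\ell_t\le\ell_{t-1}+\delta+v_t$, so $v_t\le3\|\psi\|$. Therefore $\operatorname{dist}(z,Y_\tau)\le\operatorname{dist}(z,Y_t)\le4\|\psi\|$. $\square$

The second lemma places a residual of order $\varepsilon=n^{-1/3}$ at a prescribed point.

**Lemma 3.6.** *Let $\zeta\in\mathbb R^n$ have at least $m$ coordinates that are at most $\delta/2$. There are $q\in[0,\infty)^n$ and a firmly nonexpansive $B:\mathbb R^{n+1}\to\mathbb R^{n+1}$ such that, with $\xi=(\delta\mathbf 1+q,1)$,*
$$\|\xi\|\le6,\qquad B\xi=0,\qquad\|B\zeta\|\ge c\varepsilon,$$
*and, for all $t$ and all $z\in\mathbb R^n$ with $\|z\|\le30$,*
$$\langle Bz,z-\xi\rangle\le C\big(\delta q_t+\operatorname{dist}(z,Y_t)^2+\delta^2\big).\tag{3.5}$$

**Proof.** If $\|\zeta\|>31$, take $q=0$ and let $I-B$ be the projection onto the ball of radius $30$ about $0$. From now on assume $\|\zeta\|\le31$.

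*Step 1: a mapping that is large at $\zeta$ and small on most $Y_t$.* Let $\Omega$ consist of the first $m$ indices with $\zeta_i\le\delta/2$. Put
$$t_0=\max\Omega,\qquad\Lambda_t=\{i:t\le i\le t_0\}\setminus\Omega,\qquad l_t=|\Lambda_t| .$$
Then $\zeta_i>\delta/2$ on every $\Lambda_t$. Call $t$ *early* if $l_t\ge8m$, and *late* if $t>t_0$. Define
$$b_*=\tfrac\delta2\mathbf 1_\Omega,\qquad b_t=\frac{2m\delta}{l_t}\mathbf 1_{\Lambda_t}\ \ (t\text{ early}),\qquad b_t=0\ \ (t\text{ late}).$$
Thus $\|b_*\|^2=\varepsilon^2/4$ and $\|b_t\|^2\le\varepsilon^2/2$. Prescribe $B_0\zeta=-b_*$, and $B_0=-b_t$ on $Y_t$ for early or late $t$. We verify the firm inequality for all pairs, which also shows that these prescriptions are consistent.

Let $y\in Y_s$ and $y'\in Y_t$, where $s<t$ and $s$ is early. The supports give
$$\langle b_t-b_s,y-y'\rangle=\langle b_s,y'\rangle\ge2m\delta^2\,\frac{l_s-l_t}{l_s}.$$
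If $t$ is early, then $\|b_s-b_t\|^2=4m^2\delta^2(l_s-l_t)/(l_sl_t)$, which is no larger. If $t$ is late, the right side is $2\varepsilon^2\ge\|b_s\|^2$. Pairs with equal indices or with two late indices are trivial.

Now compare $y\in Y_t$ with $\zeta$. If $t$ is late, then $\langle b_*,y-\zeta\rangle\ge\varepsilon^2/4=\|b_*\|^2$. If $t$ is early, then $\langle b_t,y\rangle=0\le\langle b_*,y\rangle$, so
$$\langle b_*-b_t,y-\zeta\rangle\ge\langle b_t,\zeta\rangle-\langle b_*,\zeta\rangle\ge\tfrac34\varepsilon^2\ge\|b_*\|^2+\|b_t\|^2=\|b_*-b_t\|^2 .$$
By Lemma 2.4, $B_0$ extends to a firmly nonexpansive mapping on $\mathbb R^n$ with $\|B_0\|\le\varepsilon$ everywhere.

*Step 2: the vector $q$.* Put $q_t=4m^2\delta/l_t$ for early $t$, $q_t=0$ for late $t$, and $q_t=m\delta$ otherwise. For every $t$,
$$\|B_0y\|^2\le\delta q_t\qquad(y\in Y_t).\tag{3.6}$$
We have $l_t\ge t_0-t+1-m$. So fewer than $9m$ indices are neither early nor late. For early $t$, the numbers $t_0-t+1-m$ are distinct integers not less than $7m$. Hence
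$$\|q\|^2\le9m^3\delta^2+16m^4\delta^2\sum_{l\ge7m}l^{-2}\le12 .$$
Thus $\xi'=\delta\mathbf 1+q$ has norm at most $5$, and $\|\xi\|\le6$.

*Step 3: placing a zero at $\xi$.* On $X=\{z\in\mathbb R^n:\|z\|\le31\}$ define
$$B_1z=B_0z+\varepsilon^2(z-\zeta),\qquad\beta(z)=\langle B_1z,z-\xi'\rangle-\|B_1z\|^2,\qquad B_2z=(B_1z,\beta(z)).$$
Then $\|B_1z\|\le32\varepsilon$, and
$$\langle B_2z,z-\xi\rangle=\|B_1z\|^2,\qquad\|B_2z\|\le C\|B_1z\|.\tag{3.7}$$
For $z,z'\in X$, put
$$\Delta=\langle B_2z-B_2z',z-z'\rangle\ge\|B_0z-B_0z'\|^2+\varepsilon^2\|z-z'\|^2 .$$
Then $\|B_1z-B_1z'\|\le2\sqrt\Delta$, and
$$|\beta(z)-\beta(z')|\le C\|B_1z-B_1z'\|+32\varepsilon\|z-z'\|\le C\sqrt\Delta .$$
Together with (3.7), this shows that a small absolute multiple of $B_2$, given the value $0$ at $\xi$, is firmly nonexpansive on $X\cup\{\xi\}$. Let $B$ be an extension provided by Lemma 2.4.

Since $\|B_1\zeta\|=\varepsilon/2$, we have $\|B\zeta\|\ge c\varepsilon$. By (3.6),
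$$\|B_1z\|\le\sqrt{\delta q_t}+\operatorname{dist}(z,Y_t)+62\varepsilon^2 .$$
As $\varepsilon^2\le\delta$, (3.7) gives (3.5). $\square$

The third lemma enlarges a residual in a direction that the outer factor erases.

**Lemma 3.7.** *Let $w\in H$ be a unit vector, $p\perp w$ and $0<\sigma\le1/\sqrt5$. Let $\hat B:H\to H$ be firmly nonexpansive, with $\hat Bp=0$ and $\hat B(w^\perp)\subset w^\perp$. Let $T_0:H\to H$ be $L$-Lipschitz, with $\|T_0v-p\|\le\kappa\|v-p\|$ for all $v$ and some $\kappa<1$.*

*Then there are an $L$-Lipschitz relatively nonexpansive $T$ with $\operatorname{Fix}(T)=\{p\}$ and a firmly nonexpansive $U:H\to H$ with $Up=p$ such that, for all $y\perp w$,*
$$TUy=T_0(y-\sigma^2\hat By),\qquad\|y-Uy\|\ge\tfrac\sigma2\|\hat By\| .$$

**Proof.** Put $T=T_0P_{w^\perp}$. Then $\|Tv-p\|\le\kappa\|v-p\|$, so $\|v-Tv\|\ge(1-\kappa)\|v-p\|$. This gives the stated properties of $T$.

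On $w^\perp$, the mapping $y\mapsto\sigma^2\hat By+\frac\sigma2\|\hat By\|w$ is firmly nonexpansive, because $\sigma^4+\sigma^2/4\le\sigma^2$. Let $I-U$ be an extension given by Lemma 2.4. $\square$

**Theorem 3.8.** *Let $H_1$ be infinite-dimensional, $N\ge1$, $L\in[1,\infty]$ and $D>0$. For every deterministic composite method with budget $N$ there is an instance in $\mathcal P(L,D)$, with exactly one solution, on which the output $x$ satisfies*
$$\|x-U_1x\|\ge cD\,\Theta_N(L).$$
*The instance has $S=I$, $G=0$ and $g=0$. One may require in addition either $f=0$ or $F=0$.*

**Proof.** After translation and scaling, assume $x_1=0$ and $D=6$. With the stated data $W_2=I$, so only the values of $W_1$ matter. Any firmly nonexpansive $U$ on $H_1$ can serve as $U_1$: take $f=0$ and $F=(U^{-1}-I)/\lambda$, or take $F=0$ and $f=(I-U)/\lambda$. We may assume that the method submits exactly $N$ points $y_1,\dots,y_N\in H_1$.

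*Step 1: the answers.* Fix an integer $K\in[1,N]$, and put $\sigma=(5K)^{-1/2}$ and $\rho=\sqrt{1-\sigma^2}$. Let $m$ be the least integer with $n=m^3\ge2\lceil(N+1)/K\rceil$. Then $2\le m\le C(N/K)^{1/3}$.

Consider an orthonormal family $\{e_{ij}:1\le i\le n+1,\ j\ge0\}$, to be chosen below. Define
$$\pi_i=\sigma\sum_{j\ge0}\rho^je_{ij},\qquad Zy=(\langle y,\pi_i\rangle)_{i\le n+1},\qquad\Sigma y=\sum_{i,j}\langle y,e_{ij}\rangle e_{i,j+1}.$$
The $\pi_i$ are orthonormal, and $\pi_i=\sigma e_{i0}+\rho\Sigma\pi_i$.

For $i\le n$, let $o_i(y)$ be the distance from $\sum_j\langle y,e_{ij}\rangle e_{ij}$ to the line $\mathbb R\pi_i$. With $\mathbb B$ the ball of radius $6$ about $0$ in $\mathbb R^{n+1}$, put
$$\tilde z(y)=\big((Zy)_i-\tfrac12o_i(y)\big)_{i\le n},\qquad h(y)=P_{\mathbb B}\big(Zy+\psi(\tilde z(y))\big),$$
$$W_hy=\sigma\sum_ih_i(y)e_{i0}+\rho\Sigma y .$$
The mapping $h$ is $24$-Lipschitz.

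Give $e_{ij}$ the *level* $(i-1)K+j+1$. Let $s\le N$, and suppose that $y$ is orthogonal to all vectors of level at least $s$. Put $t=\lceil s/K\rceil$. Then $\langle y,e_{ij}\rangle=0$ if $i>t$, and also if $i=t$ and $j\ge K$. By Cauchy–Schwarz,
$$(Zy)_t^2\le K\sigma^2\big((Zy)_t^2+o_t(y)^2\big).$$
Since $K\sigma^2=1/5$, this gives $\tilde z_t(y)\le0$. By Lemma 3.5(ii), $h_i(y)=0$ for $i>t$. Thus $W_hy$ is determined by $y$ and the vectors of level at most $s$.

We can therefore build the family while the method runs. When $y_s$ is submitted, choose the finitely many vectors of level $s$ orthogonal to the earlier vectors and to $y_1,\dots,y_s$, and answer $W_hy_s$. After the output $x$ is known, choose the remaining $e_{ij}$ and one more vector $w$. Take them orthonormal, and orthogonal to the earlier vectors, to all $y_s$ and to $x$.

All coordinates of $Zx$, $Zy_s$ and $\tilde z(y_s)$ with index greater than $n/2$ are zero.

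*Step 2: the solution and the hidden operator.* Since $n/2\ge m$, Lemma 3.6 applies to $\zeta=Zx$ and gives $q,\xi,B$. Put $p=\sum_i\xi_i\pi_i$, so that $\|p\|\le6$. Define
$$E(y)=\|y-p\|^2-\|h(y)-\xi\|^2 .$$
Write $o=(o_i(y))_{i\le n}$ and $\psi=\psi(\tilde z(y))$. We have
$$\|y-p\|^2\ge\|Zy-\xi\|^2+\|o\|^2,\qquad\|h(y)-\xi\|\le\|Zy+\psi-\xi\| .$$
For $i\le n$, we also have $\xi_i-(Zy)_i=(\delta-\tilde z_i)+q_i-o_i/2$. Lemma 3.5(i) therefore gives
$$E(y)\ge\|o\|^2+\|\psi\|^2-\langle\psi,o\rangle+2\langle\psi,q\rangle\ge\tfrac12(\|o\|^2+\|\psi\|^2)+2\langle\psi,q\rangle .$$

Let $y=y_s$, and take $\tau$ from Lemma 3.5(iii) applied to $\tilde z(y)$. Then
$$\delta q_\tau\le E(y),\qquad\delta^2\le8E(y),\qquad\operatorname{dist}(Zy,Y_\tau)\le4\|\psi\|+\tfrac12\|o\|\le C\sqrt{E(y)} .$$
In particular $E(y)>0$. If $\|Zy\|\le30$, then (3.5) yields
$$\langle BZy,Zy-\xi\rangle\le CE(y).$$
The same bound holds if $\|Zy\|>30$. Indeed, in that case $\|y-p\|\ge24$ and $\|h(y)-\xi\|\le12$, so $E(y)\ge\frac34\|y-p\|^2$.

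Put $\hat B=\theta Z^*BZ$, where $\theta\le1/4$ is a sufficiently small positive absolute constant. This mapping is firmly nonexpansive and $\frac14$-Lipschitz, takes values in $w^\perp$, and satisfies
$$\hat Bp=0,\qquad\|\hat Bx\|\ge c/m,\qquad2\langle\hat By_s,y_s-p\rangle<E(y_s)\quad(1\le s\le N).\tag{3.8}$$

*Step 3: the factorization.* Define $\nu\geq0$ by
$$\nu(y)^2=\|y-p\|^2-2\langle\hat By,y-p\rangle .$$
Then $\nu(y)^2\ge\frac12\|y-p\|^2$, and
$$|\nu(y)^2-\nu(y')^2|\le\tfrac32\big(\|y-p\|+\|y'-p\|\big)\|y-y'\| .$$
So $\nu$ is $3$-Lipschitz. By (3.8), there is $\kappa_0\in(0,1)$ with $\|h(y_s)-\xi\|\le\kappa_0\nu(y_s)$ for all $s$.

Let $\tilde h(y)$ be the projection of $h(y)$ onto the closed ball with centre $\xi$ and radius $\kappa_0\nu(y)$. The mapping $\tilde h$ is $27$-Lipschitz and agrees with $h$ at every $y_s$. Define $W_{\tilde h}$ by the formula for $W_h$. Then
$$W_{\tilde h}y-p=\sigma\sum_i(\tilde h_i(y)-\xi_i)e_{i0}+\rho\Sigma(y-p),\tag{3.9}$$
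and the two terms lie in fixed orthogonal subspaces.

The mapping $U_0=I-\sigma^2\hat B$ is a nonexpansive bijection fixing $p$, and its inverse is $(1-\sigma^2/4)^{-1}$-Lipschitz. By (3.9), $T_0=W_{\tilde h}U_0^{-1}$ has Lipschitz constant at most
$$\frac{\sqrt{1+729\sigma^2}}{1-\sigma^2/4}\le1+\frac{80}K .$$
Expanding the square gives $\|U_0y-p\|^2\ge\rho^2\|y-p\|^2+\sigma^2\nu(y)^2$. Using (3.9) again,
$$\|W_{\tilde h}y-p\|^2\le\rho^2\|y-p\|^2+\kappa_0^2\sigma^2\nu(y)^2\le\big(1-\tfrac12(1-\kappa_0^2)\sigma^2\big)\|U_0y-p\|^2 .$$

Lemma 3.7 now gives $T$ and $U$ with $TUy_s=W_hy_s$ for every $s$. On this instance the method receives the answers of Step 1, so it outputs $x$. The instance lies in $\mathcal P(1+80/K,6)$ and has $\Gamma=\{p\}$, and
$$\|x-Ux\|\ge c\sigma/m\ge cK^{-1/6}N^{-1/3}.\tag{3.10}$$

*Step 4: a nonexpansive instance.* Now take $\sigma=(5N)^{-1/2}$, $\rho=\sqrt{1-\sigma^2}$, and a single orthonormal sequence $\{e_j\}_{j\ge0}$. Put
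$$\Sigma y=\sum_j\langle y,e_j\rangle e_{j+1},\qquad Wy=\sigma e_0+\rho\Sigma y .$$
When $y_s$ is submitted, choose $e_{s-1}$ orthogonal to $y_1,\dots,y_s$ and answer $Wy_s$. Choose the remaining vectors and $w$ as in Step 1.

The point $p=\sigma\sum_j\rho^je_j$ is fixed by $W$. Since $x\perp e_j$ for $j\ge N$, we have $\|x-p\|^2\ge\rho^{2N}\ge4/5$. Put $\hat By=(y-p)/4$. The mapping $T_0=W(I-\sigma^2\hat B)^{-1}$ fixes $p$ and has Lipschitz constant at most $\rho/(1-\sigma^2/4)<1$. Lemma 3.7 gives an instance in $\mathcal P(1,6)$ that reproduces the answers and has
$$\|x-Ux\|\ge cN^{-1/2}.\tag{3.11}$$

*Step 5: conclusion.* Let $\eta=\min\{1,L-1\}$. If $\eta<80/N$, then $\Theta_N(L)\le CN^{-1/2}$ and (3.11) suffices. Otherwise $\Theta_N(L)\le2\eta^{1/6}N^{-1/3}$, and we use (3.10) with $K=\lceil80/\eta\rceil\le N$. $\square$

Theorems 3.4 and 3.8 together give the optimal rate. The second assertion below holds because an iteration of (1.2) uses at most two calls.

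**Corollary 3.9.** *Let $H_1$ be infinite-dimensional. The optimal worst-case residual on $\mathcal P(L,D)$, over all deterministic composite methods with budget $N$, lies between $cD\,\Theta_N(L)$ and $CD\,\Theta_N(L)$.*

*In particular, for $L\ge2$, $N$ iterations of (1.2) cannot guarantee $\|x-U_1x\|<cDN^{-1/3}$. This holds for all deterministic rules that choose the parameters and the output from the observed values of $W_1,W_2$.*

**Corollary 3.10.** *For an instance in $\mathcal P(\infty,D)$, let $z_0=x_1$ and $z_{j+1}=\Phi z_j$, with $\Phi$ as in (3.2). If $J$ is uniform on $\{0,\dots,N-1\}$, then*
$$\mathbb E\,R(z_J)^2\le8D^2/N .$$
*If the calls also return the values of $U_1,U_2$, a point with $R^2\le8D^2/N$ can be selected deterministically.*

**Proof.** Summing (3.3) gives $\sum_{j<N}(R_1^2+\gamma R_2^2)(z_j)\le8D^2$. When the values of $U_1,U_2$ are available, the smallest term can be identified. $\square$

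**Remark 3.11.** For fixed $L>1$, residual $\epsilon D$ thus requires order $\epsilon^{-3}$ deterministic calls in infinite dimensions as $\epsilon\to0$. A point with this residual is already visited within $O(\epsilon^{-2})$ calls. The additional cost comes from having to name such a point.

## 4. Applications

**Split convex minimization.** As in [1, Section 4], let $F=\partial\varphi_1$, $G=\partial\varphi_2$, $f=\nabla M_1$ and $g=\nabla M_2$. The functions $\varphi_i$ are proper, convex and lower semicontinuous. The functions $M_1,M_2$ are convex, with $1/\lambda$- and $1/\mu$-Lipschitz gradients respectively.

Problem (1.1) then asks for $x\in\operatorname{Fix}(T)$ minimizing $\Psi_1=\varphi_1+M_1$ such that $Ax\in\operatorname{Fix}(S)$ minimizes $\Psi_2=\varphi_2+M_2$. Theorems 3.3 and 3.4 apply. For the two inclusion residuals, averaging does better.

**Theorem 4.1.** *Suppose such an instance lies in $\mathcal P(\infty,D)$. Let $V=\frac12(d_1+a^{-2}A^*d_2)$, $z_0=x_1$, $z_{j+1}=z_j-\frac12Vz_j$ and $\bar z=\frac1N\sum_{j<N}z_j$. Then*
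$$\max\big\{\|\bar z-U_1\bar z\|,\ a^{-1}\|A\bar z-U_2A\bar z\|\big\}\le9D/\sqrt N .$$

**Proof.** Let $p=P_\Gamma x_1$. By Lemma 3.1, $\|Vz\|^2\le\frac12R(z)^2\le2\langle Vz,z-p\rangle$. Expanding $\|z_{j+1}-p\|^2$ and summing gives $\sum_j\langle Vz_j,z_j-p\rangle\le2D^2$. Hence
$$\sum_j\big(\|z_j-p\|^2-\|U_1z_j-p\|^2\big)\le\sum_j2\langle d_1(z_j),z_j-p\rangle\le8D^2.\tag{4.1}$$
The descent lemma, convexity of $M_1$ and the inclusion $(y-U_1y)/\lambda-\nabla M_1(y)\in\partial\varphi_1(U_1y)$ give the standard inequality
$$2\lambda\big(\Psi_1(U_1y)-\Psi_1(v)\big)\le\|y-v\|^2-\|U_1y-v\|^2.\tag{4.2}$$

Let $\bar u=\frac1N\sum_{j<N}U_1z_j$. By (4.1), (4.2) with $v=p$, and convexity,
$$2\lambda(\Psi_1(\bar u)-\min\Psi_1)\le8D^2/N .$$
Taking $y=v=\bar u$ in (4.2) then gives $\|\bar u-U_1\bar u\|^2\le8D^2/N$. By (2.1) and (4.1), $\|\bar z-\bar u\|\le4D/\sqrt N$. Since $I-U_1$ is $\sqrt2$-Lipschitz, the first bound follows.

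The second bound is proved in the same way for the points $Az_j$, with $8a^2D^2$ on the right of (4.1). $\square$

The $N^{-1/3}$ lower bound on the inclusion residual therefore requires inclusions that do not come from convex minimization. We have not determined the optimal order of the full residual $R$ within the minimization subclass.
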